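# Dynamic Task Assignment for Multiplayer Reach-Avoid Games via an Invariant Hall Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pursuit team guards a target line against an evasion team. Yan, Shi and Zhong showed that in a convex domain the pursuers can stop $q$ evaders, where $q$ is the optimum of a 0-1 program matching disjoint coalitions to evaders. This work improves that guarantee by postponing the assignment. When the pursuers start on the target line and each captures at most once, we determine the exact value of the game, for all team sizes and evader positions, even among obstacles. The value is the cover number of the hypergraph whose matching number is $q$. It can equal $2q$ and never exceeds $2q$. In convex domains it is computable in polynomial time, although computing $q$ is strongly NP-hard. For arbitrary initial positions in a convex domain, we give a guarantee that is always at least $q$ and equals $2q$ on open sets of configurations.

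**Index Terms**—Reach-avoid games; Differential games; Task assignment; Hall's condition; Perimeter defense

## I. Introduction

In the reach-avoid (RA) game considered here, $N_e$ evaders try to reach a line segment and $N_p$ pursuers try to intercept them. The segment may represent a border, a gate or the exit of a room. The basic quantity is the value $V$, the largest number of evaders that the pursuers can be sure to stop.

Classical differential game methods [2] work in the joint state space and become impractical for large teams. The usual remedy is to solve small subgames and combine them by a matching. Chen, Zhou and Tomlin [3] matched single pursuers to evaders. Yan, Shi and Zhong [1] found the barrier of every coalition against one evader in a convex domain. Their main result, [1, Theorem 5], guarantees that $q$ evaders are stopped, where $q$ is the size of a maximum matching of disjoint coalitions to evaders.

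Later work has kept $q$ as the benchmark. The abstract coalition matching problem was proved NP-hard in [4], with an algorithm that attains half of the optimum in the plane. Zhao and Ji [5] raised this fraction to nearly $3/4$ through set packing. The program of [1] is also used in [6] for games with information delay. However, $q$ is optimal only among fixed assignments. The difficulty of finding the value when reassignment is allowed was noted, for a different payoff, in [7].

The closest work is that of Shishika and Kumar [8] and Shishika, Paulos and Kumar [9], whose defenders are confined to a closed convex perimeter and capture at most once. They bound the value by counting players in local regions, and they show that dynamic assignments can outperform fixed ones. In [9, Corollary 1], their bound is proved exact under a sparsity condition. After some intruders are discarded, the intruders that beat each of two given defenders separately must outnumber the defenders between those two by at most one.

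Our upper bound is their counting argument, extended to unconfined pursuers. The use of Hall's condition, and the merging of adjacent regions to exclude conflicting motions, also appear in [9]. The new step is to show that on a line Hall's condition can always be maintained, with no sparsity condition.

The contributions are as follows. First, for pursuers starting on the target line, we prove that $V$ equals an explicit cover number $U$, and we give optimal strategies for both teams (Theorem 1). Obstacles and unequal evader speeds are allowed. Second, for every deployment admitted in [1], we construct a guarantee $W$ with
$$q\le W\le V\le U\le 3q$$
(Theorem 2), and $W=2q$ on open sets of configurations. Third, for line deployments we prove the sharp bound $V\le 2q$ (Theorem 3). Fourth, we show that computing $q$ is strongly NP-hard even for line deployments in a square (Theorem 4), where $V$ is computable in polynomial time.

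Section II states the problem, and Section III contains preliminaries. Section IV solves the game for line deployments. Section V treats arbitrary deployments and the comparison with fixed matchings. Section VI gives examples, and Section VII concludes.

## II. Problem Statement

### A. Multiplayer Reach-Avoid Games

Let $\Omega\subset\mathbb R^2$ be a closed set in which any two points are joined by a shortest path, and write $d(\cdot,\cdot)$ for its length. Convex domains and polygons with obstacles are examples. The target line $\mathcal T\subset\Omega$ is a compact segment of the $x$-axis, and we identify $(x,0)$ with $x$.

Pursuer $P_i$ starts at $\mathbf x^0_{P_i}=(x^0_{P_i},y^0_{P_i})$ and moves in $\Omega$ with speed at most $1$. Evader $E_j$ starts at $\mathbf x^0_{E_j}\notin\mathcal T$ and moves in $\Omega$ with speed at most $\alpha_j$. A pursuer may capture an evader when their positions coincide. An evader stops when it first reaches $\mathcal T$, and it *scores* unless it is captured at or before that time.

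The earliest time at which $E_j$ could be at $x\in\mathcal T$ is
$$\rho_j(x)=d(\mathbf x^0_{E_j},x)/\alpha_j .$$

**Definition 1 (Guarding Coalition).** Pursuer $P_i$ *covers* $(j,x)$ if $d(\mathbf x^0_{P_i},x)\le\rho_j(x)$. A set $K$ of pursuers *guards* $E_j$ if, for every $x\in\mathcal T$, some member of $K$ covers $(j,x)$. Let $g(K)$ be the number of evaders guarded by $K$.

**Definition 2 (Matching and Cover Numbers).** The *matching number* $q$ is the largest number of evaders that can be given pairwise disjoint guarding coalitions. The *cover number* is
$$U=\min_K f(K),\qquad f(K)=N_p-|K|+g(K),\tag{1}$$
where $K$ ranges over all sets of pursuers.

Thus $U$ is the least number of players, from either team, whose removal leaves no evader guarded.

### B. Information Structure and Assumptions

As in [1], the pursuers use non-anticipative strategies: their motions and captures on $[0,t]$ depend only on the evaders' trajectories on $[0,t]$. The *value* $V$ is the largest integer such that some such strategy always lets at most $N_e-V$ evaders score. The first two assumptions hold throughout.

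**Assumption 1 (Speeds).** For all $j$, $0<\alpha_j\le1$.

**Assumption 2 (Single Capture).** Each pursuer captures at most one evader.

Assumption 2 is how the program in [1] counts captures, and it is explicit in [6] and [9]. Only our upper bounds on $V$ need it. All guarantees for the pursuers remain valid without it. The next two assumptions are imposed only where stated.

**Assumption 3 (Line Deployment).** The pursuers start on $\mathcal T$, at points $p_1\le\dots\le p_{N_p}$. They are free to leave $\mathcal T$.

**Assumption 4 (Convex Game).** The set $\Omega$ is compact and convex, $\mathcal T$ is a chord, and $\alpha_j=\alpha<1$ for all $j$.

Assumption 4 is the setting of [1]. There, the points not covered by one pursuer form the intersection of $\mathcal T$ with an open Apollonius disk, which is an interval. By Helly's theorem on the line, every guarding coalition contains a guarding subcoalition of size at most two (compare [1, Lemma 5]). Hence $q$ is exactly the optimum in [1, Theorem 5].

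## III. Preliminaries

### A. A Strategy for the Evasion Team

**Lemma 1 (Upper Bound).** The evaders have open-loop trajectories with which at least $N_e-U$ of them score against any motion of the pursuers. In particular, $V\le U$.

*Proof:* Let $K$ attain (1). Each evader $E_j$ not guarded by $K$ picks $x_j$ such that no member of $K$ covers $(j,x_j)$. It then follows a shortest path toward $x_j$ at full speed. If $P_i$ meets it at a time $t\le\rho_j(x_j)$, then
$$d(\mathbf x^0_{P_i},x_j)\le t+\alpha_j(\rho_j(x_j)-t)\le\rho_j(x_j),$$
so $P_i\notin K$. Therefore at most $N_p-|K|$ of these $N_e-g(K)$ evaders are captured. ∎

### B. Windows and Safe Configurations

The pursuers will follow *tokens*, which are points moving on $\mathbb R$ with speed at most $\beta$. Fix $\beta$ with $\max_j\alpha_j\le\beta\le1$. For each evader, also fix a possibly empty set $\mathcal T_j\subset\mathcal T$ on which the tokens are responsible for it. Theorem 1 uses $\beta=1$ and $\mathcal T_j=\mathcal T$.

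**Definition 3 (Windows).** The *windows* of $E_j$ at time $t$ are the closed intervals with center $x\in\mathcal T_j$ and half-length $\beta\, d(\mathbf x_{E_j}(t),x)/\alpha_j$.

The triangle inequality and $\beta\ge\alpha_j$ give two properties.

- **(W1)** Any two windows of one evader at one time intersect.
- **(W2)** During a time $h$, each endpoint of a window moves by at most $\beta h$.

At a given time, let $A(a,b)$ be the set of evaders having a window inside the open interval $(a,b)$, where infinite endpoints are allowed. For finite $b$, put
$$A^+(a,b)=\bigcap_{b'>b}A(a,b').$$
Both sets grow when the interval grows. Moreover,
$$A^+(a,b)\cap A(b,+\infty)=\emptyset.\tag{2}$$
Indeed, an evader in $A(b,+\infty)$ has a window whose left endpoint $b'$ exceeds $b$. By (W1), it has no window inside $(a,b')$.

**Definition 4 (Safe Configuration).** A list of tokens $r_1\le\dots\le r_n$, with $r_0=-\infty$ and $r_{n+1}=+\infty$, is *safe* if
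$$|A(r_i,r_k)|\le k-i-1\qquad\text{for all }0\le i<k\le n+1.\tag{3}$$

This is a Hall condition: the evaders that can pass between two tokens must not outnumber the tokens listed between those two.

### C. Key Threshold

Safe lists will be built from left to right. Suppose that $r_0\le\dots\le r_{k-1}$ satisfy the inequalities (3) among themselves, and define
$$\theta_k=\sup\{b:\ |A(r_i,b)|\le k-i-1\text{ for all }0\le i<k\}.\tag{4}$$
Then $\theta_1\ge\min\mathcal T$ and $\theta_k\ge r_{k-1}$. Windows are compact, so $A(a,b)=\bigcup_{b'<b}A(a,b')$. The supremum is therefore attained, possibly at $+\infty$, and any $r_k\in[r_{k-1},\theta_k]$ extends the list in accordance with (3).

**Lemma 2 (Merging).** Consider a list built in this way, and let $B$ be a set of positive indices $k$ with $r_k=\theta_k<+\infty$. For every $k\in B$ there is $i\notin B$ with $0\le i<k$ and
$$|A^+(r_i,r_k)|\ge k-i.\tag{5}$$

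*Proof:* For $b$ slightly larger than $\theta_k$, we have $A(r_i,b)=A^+(r_i,\theta_k)$ for all $i<k$. One of the inequalities in (4) fails at $b$, so (5) holds for some $i<k$.

If $i\in B$, induction on $k$ gives $h\notin B$ with $h<i$ and $|A^+(r_h,r_i)|\ge i-h$. The sets $A^+(r_h,r_i)$ and $A^+(r_i,r_k)$ are disjoint by (2), and both lie in $A^+(r_h,r_k)$. Thus (5) holds with $h$ in place of $i$. ∎

## IV. One Pursuit Line Versus All Evaders

### A. Invariance of Safety

**Lemma 3 (One Step).** Let $r=(r_1,\dots,r_n)$ be safe at time $s$. Let $t\ge s$ and $\delta=\beta(t-s)$. Define successively
$$r'_k=\min\{r_k+\delta,\ \theta'_k\},\qquad k=1,\dots,n,\tag{6}$$
where $\theta'_k$ is computed from $r'_0=-\infty,r'_1,\dots,r'_{k-1}$ and the windows at time $t$. Then $r'$ is safe at time $t$, and $|r'_k-r_k|\le\delta$ for all $k$.

*Proof:* Write $A_s$ and $A_t$ for the sets at the two times. By (W2),
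$$A_t(a+\delta,b-\delta)\subset A_s(a,b).\tag{7}$$
Both terms in (6) are at least $r'_{k-1}$. Hence $r'$ is sorted and satisfies (3) for $k\le n$. Let $B=\{k:r'_k<r_k+\delta\}$. Lemma 2 applies to $r'$ and $B$, and $r'_i=r_i+\delta$ for $i\notin B$, including $i=0$.

Suppose that $r'_k<r_k-\delta$. Then $k\in B$, and Lemma 2 gives $i\notin B$ with
$$k-i\le|A_t^+(r_i+\delta,r'_k)|\le|A_t(r_i+\delta,r_k-\delta)|\le|A_s(r_i,r_k)|.$$
This contradicts the safety of $r$. Hence $|r'_k-r_k|\le\delta$.

It remains to check (3) for the right endpoint $+\infty$. Suppose it fails, and take the least $k\in\{0,\dots,n\}$ with $|A_t(r'_k,+\infty)|\ge n+1-k$. If $k\in B$, then Lemma 2 and (2) give $i<k$ with
$$|A_t(r'_i,+\infty)|\ge(k-i)+(n+1-k),$$
contrary to minimality. Thus $r'_k=r_k+\delta$, and (7) gives $|A_s(r_k,+\infty)|\ge n+1-k$. This again contradicts the safety of $r$. ∎

**Lemma 4 (Safe Motion).** From a configuration that is safe at time $s$, the tokens have a non-anticipative motion, with speeds at most $\beta$, that is safe at every later time.

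*Proof:* Fix the evaders' trajectories. Call a token motion *feasible* if it has the given initial value, each coordinate is $\beta$-Lipschitz, and it is always safe.

Safety is a closed condition on the pair (time, configuration). Indeed, a violation of (3) is witnessed by finitely many compact windows inside an open interval, so by (W2) it persists under small changes.

Apply Lemma 3 on a time grid and interpolate linearly. As the mesh tends to zero, the Arzelà–Ascoli theorem gives a locally uniform subsequential limit, and this limit is feasible. The same argument extends any feasible motion on $[s,t]$ to $[s,+\infty)$.

The coordinatewise maximum of two safe configurations $r$ and $\tilde r$ is safe. To check (3) for $i<k$, assume without loss of generality that $r_k\ge\tilde r_k$. Then
$$A(\max\{r_i,\tilde r_i\},r_k)\subset A(r_i,r_k).$$

Now let $r^*_k(t)$ be the supremum of $r_k(t)$ over all feasible motions. Each $r^*_k$ is $\beta$-Lipschitz. For fixed $t$, the vector $r^*(t)$ is a limit of coordinatewise maxima of finitely many safe configurations, so it is safe.

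Finally, suppose that two sets of evader trajectories agree on $[s,t]$. They have the same feasible motions on $[s,t]$, and each such motion extends in both cases. Hence they give the same $r^*$ on $[s,t]$. ∎

### B. Dummy Tokens

Let *real* tokens start at $p_1\le\dots\le p_n$. This configuration need not be safe. For a set $K$ of real tokens, let $\tilde g(K)$ count the evaders each of whose initial windows contains a member of $K$. An evader with no windows is counted. Put
$$w=\min_K\{n-|K|+\tilde g(K)\}.\tag{8}$$
Taking all real tokens shows that $w\le N_e$. As in the deficiency form of Hall's theorem, the shortage is filled with dummies.

**Lemma 5 (Completion).** Adding at most $N_e-w$ dummy tokens at suitable points gives a safe configuration.

*Proof:* Build a list from left to right. At step $k$, let $p$ be the leftmost real token not yet listed, with $p=+\infty$ if none remains.

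- If $p\le\theta_k$, set $r_k=p$, and stop if $p=+\infty$.
- Otherwise, place a dummy at $r_k=\theta_k$.

If the procedure stops, its list is safe. It therefore suffices to show that the number $D$ of dummies placed at any stage is at most $N_e-w$.

Let $B$ be the set of dummy indices at that stage. Apply Lemma 2 to the largest index in $B$, obtaining an index $i\notin B$. Repeat with the largest dummy index below $i$, and continue. This gives indices
$$i_1<k_1<i_2<k_2<\dots<i_m<k_m$$
such that every $k_s$ is in $B$, the ranges $(i_s,k_s]$ together contain $B$, and
$$|A^+(r_{i_s},r_{k_s})|\ge k_s-i_s.$$
These sets of evaders are pairwise disjoint by (2).

Put $\Sigma=\sum_s(k_s-i_s)$. Let $K$ consist of all real tokens, listed or not, except those with an index in one of the ranges. Then $n-|K|=\Sigma-D$.

When a dummy is placed, all unlisted real tokens lie strictly to its right. So for small $\varepsilon>0$, no member of $K$ lies in any of the intervals $(r_{i_s},r_{k_s}+\varepsilon)$. At least $\Sigma$ evaders therefore have a window that misses $K$. It follows that
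$$w\le(\Sigma-D)+(N_e-\Sigma)=N_e-D.\qquad∎$$

**Lemma 6 (Token Defense).** The real tokens have a non-anticipative motion, with speeds at most $\beta$, with the following property. Among the evaders $E_j$ that arrive in their own set $\mathcal T_j$, all but at most $N_e-w$ are met on arrival by distinct real tokens.

*Proof:* Add the dummies of Lemma 5, and use Lemma 4 until some evader reaches $\mathcal T$. Process simultaneous arrivals one at a time. If $E_j$ arrives outside $\mathcal T_j$, delete it; this preserves (3).

If $E_j$ arrives at $x\in\mathcal T_j$, then $\{x\}$ is one of its windows. By (3) for consecutive indices, some token $r_m$ equals $x$. Delete that token and $E_j$.

The remaining configuration is safe. In the old indexing, the right side of (3) changes only when $i<m<k$, and then it drops by one. If $r_i<x<r_k$, the left side also drops by one. If $r_i=x$, then already
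$$|A(r_i,r_k)|=|A(r_m,r_k)|\le k-m-1\le k-i-2.$$
The case $r_k=x$ is symmetric.

Restart Lemma 4 with the remaining tokens and evaders. There are at most $N_e$ restarts. Each arrival of an evader in its own set uses a different token, and at most $N_e-w$ tokens are dummies. ∎

### C. Value of the Game

The main result of this section can now be stated.

**Theorem 1 (Exact Value).** Suppose that Assumption 3 holds. For all team sizes and all initial positions of the evaders,
$$V=U=\min_K\{N_p-|K|+g(K)\}.$$
To compute this number, use the initial windows with $\beta=1$ and $\mathcal T_j=\mathcal T$, put $p_0=-\infty$ and $p_{N_p+1}=+\infty$, and define
$$L_0=0,\qquad L_k=\min_{0\le i<k}\big\{L_i+k-i-1-|A(p_i,p_k)|\big\}.\tag{9}$$
Then $V=N_e+L_{N_p+1}$. If Assumption 4 also holds, $V$ is obtained in $O(N_p^2N_e)$ operations from the table recording which coalitions of one or two pursuers guard which evaders.

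*Proof:* Place a real token at each $p_i$. Pursuer $P_i$ covers $(j,x)$ exactly when $p_i$ lies in the initial window of $E_j$ centered at $x$. Hence $w=U$.

Move the tokens as in Lemma 6, and keep each pursuer at the point of $\mathcal T$ nearest to its token. This motion has speed at most $1$. When a real token is used for an arriving evader, its pursuer is at the same point and makes the capture. Thus $V\ge U$, and Lemma 1 gives equality.

Next, let $K$ have indices $i_1<\dots<i_m$, and put $i_0=0$ and $i_{m+1}=N_p+1$. The evaders not guarded by $K$ form the union of the sets $A(p_{i_s},p_{i_{s+1}})$, which are disjoint by (W1). Therefore
$$f(K)=N_e+\sum_{s=0}^m\big(i_{s+1}-i_s-1-|A(p_{i_s},p_{i_{s+1}})|\big),$$
and (9) minimizes the sum.

Under Assumption 4, every initial window of $E_j$ contains its abscissa $x^0_{E_j}$. So $E_j\in A(p_i,p_k)$ exactly when $p_i<x^0_{E_j}<p_k$ and $\{P_i,P_k\}$ does not guard $E_j$. Here the indices $0$ and $N_p+1$ contribute no pursuer. The operation count follows. ∎

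The table is the prior information vector of [1]. Each entry is decided by at most two quadratic inequalities on an interval, so the whole computation takes polynomial time.

**Corollary 1 (Best Stations).** For any deployment, moving every pursuer to its nearest point of $\mathcal T$ before the game does not decrease $V$, wherever the evaders start.

*Proof:* The move does not increase a pursuer's distance to any point of $\mathcal T$, so it does not decrease $U$. Apply Lemma 1 before the move and Theorem 1 after it. ∎

A team that can choose its stations therefore loses nothing by satisfying Assumption 3.

**Remark 1.** The update (6) is explicit. Let $\varphi_j(a)$ be the infimum of the right endpoints of those windows of $E_j$ whose left endpoints exceed $a$. Then $\theta_k$ is the minimum, over $i<k$, of the $(k-i)$-th smallest of the numbers $\varphi_j(r_i)$, with missing values read as $+\infty$.

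## V. Pursuit Task Assignment

### A. Arbitrary Initial Deployment

Suppose that Assumption 4 holds and that the pursuers start anywhere in $\Omega$. Some pursuers will follow individual evaders. The others will move to the line while already tracking tokens, so they need no assigned evader.

**Definition 5 (Plan).** A *plan* consists of a speed $\beta\in[\alpha,1]$ and pairwise disjoint, possibly empty sets of pursuers $R,S_1,\dots,S_{N_e}$. Let
$$\mathcal T_j=\{x\in\mathcal T:\text{no member of }S_j\text{ covers }(j,x)\}.$$
The plan is *admissible* if
$$|y^0_{P_i}|\le\sqrt{1-\beta^2}\,\rho_j(x)\tag{10}$$
for all $P_i\in R$, all $j$ and all $x\in\mathcal T_j$. Its *guarantee* is the number $w$ in (8), with real tokens at $x^0_{P_i}$ for $P_i\in R$. Let $W$ be the largest guarantee of an admissible plan.

The fixed matchings of [1] are plans with $R=\emptyset$.

**Theorem 2 (Dynamic Assignment).** Suppose that Assumption 4 holds. For every initial deployment,
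$$q\le W\le V\le U\le3q.$$
If Assumption 3 also holds, then $W=V=U$.

*Proof:* A plan with $R=\emptyset$ is admissible, and its guarantee is the number of indices $j$ for which $S_j$ guards $E_j$. Hence $q\le W$.

To prove $W\le V$, fix an admissible plan. Let $\pi$ be the nearest-point projection onto $\Omega$, which is $1$-Lipschitz.

Consider $P_i\in S_j$. Define a map that sends $\mathbf x^0_{E_j}$ to $\mathbf x^0_{P_i}$ and fixes every $x\in\mathcal T$ for which $P_i$ covers $(j,x)$. By Definition 1, this map is $(1/\alpha)$-Lipschitz. Kirszbraun's theorem [11] states that a Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to all of $\mathbb R^2$ with the same constant. Let $\Phi_i$ be such an extension, and keep $P_i$ at $\pi(\Phi_i(\mathbf x_{E_j}(t)))$.

This motion starts at $\mathbf x^0_{P_i}$ and has speed at most $1$. If $E_j$ arrives outside $\mathcal T_j$, a member of $S_j$ is at the arrival point and captures it. This is a form of the known fact that a pursuer can confine an evader to its initial dominance region; see [10].

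For the members of $R$, move the tokens as in Lemma 6, and let $\xi_i(t)$ be the token of $P_i$. Let $y_i(t)$ move from $y^0_{P_i}$ toward $0$ at speed $\sqrt{1-\beta^2}$ and stay at $0$ once it gets there. Keep $P_i$ at $\pi(\xi_i(t),y_i(t))$. Again the speed is at most $1$.

Evader $E_j$ cannot arrive at $x\in\mathcal T_j$ before time $\rho_j(x)$. By (10), every $y_i$ is zero by then. So whenever a real token is used, its pursuer makes the capture. At most $N_e-w$ evaders score, which proves $W\le V$.

Lemma 1 gives $V\le U$. For the last inequality, take a maximum matching whose coalitions have size at most two, and let $K$ be the set of unused pursuers. By maximality, $K$ guards no unmatched evader. Hence $U\le f(K)\le2q+q$.

Under Assumption 3, the plan with $\beta=1$ and all pursuers in $R$ is admissible and has guarantee $U$. ∎

Theorem 2 also determines the value for many deployments off the line. Fix all positions, and put
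$$\kappa=\frac{\max_i|y^0_{P_i}|}{\min_j\operatorname{dist}(\mathbf x^0_{E_j},\mathcal T)}.$$
For $\mu\ge1$, let $w(\mu)$ be the number (8) for tokens at all the points $x^0_{P_i}$ and windows of half-length $\mu\|\mathbf x^0_{E_j}-x\|$, $x\in\mathcal T$. It is computed by the recursion (9).

**Corollary 2 (Value off the Line).** Under Assumption 4, let $\lambda=1/\alpha$ satisfy $\lambda^2>1+\kappa^2$. Then
$$w\big(\sqrt{\lambda^2-\kappa^2}\big)\le V\le w(\lambda).$$
In this range, the bounds coincide except when $\lambda^2$ lies in a set of measure at most $\kappa^2\min\{N_p,N_e\}$.

*Proof:* Since $|x^0_{P_i}-x|\le\|\mathbf x^0_{P_i}-x\|$, we have $U\le w(\lambda)$. For the lower bound, put all pursuers in $R$ and take $\beta=\sqrt{\lambda^2-\kappa^2}/\lambda\ge\alpha$. Condition (10) holds because
$$\sqrt{1-\beta^2}\,\rho_j(x)=\kappa\|\mathbf x^0_{E_j}-x\|.$$
Finally, $w(\cdot)$ is nondecreasing with integer values between $0$ and $\min\{N_p,N_e\}$. Each unit increase separates the two bounds on an interval of $\lambda^2$ of length at most $\kappa^2$. ∎

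### B. Comparison with Fixed Matchings

**Theorem 3 (Largest Gain).** Under Assumption 3, $V\le2q$. The constant $2$ is attained in convex games for every $\alpha\in(0,1)$ and every positive value of $q$.

*Proof:* We prove $U\le2q$ by induction on $N_e$. For $N_e=0$, both sides vanish. By (W1) and Helly's theorem, the initial windows of $E_j$ have a common point $c_j$. Number the evaders so that $c_1$ is smallest.

If no minimizer of $f$ guards $E_1$, deleting $E_1$ leaves $U$ unchanged and does not increase $q$. Induction then applies.

Otherwise, for each minimizer $K$ that guards $E_1$, let $a_K$ be the position of its rightmost member in $(-\infty,c_1]$, or $-\infty$ if there is none. Choose such a $K$ with $a_K$ least. Let $S$ consist of that member and the leftmost member of $K$ in $(c_1,+\infty)$, omitting either if it does not exist. Every window of $E_1$ contains $c_1$ and a member of $K$, so $S$ guards $E_1$.

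Delete $S$ and $E_1$, and let $U'$ and $q'$ refer to the smaller game. Suppose that $U'\le U-3$, and let $K'$ attain $U'$. In the original game,
$$U\le f(K')\le U'+|S|+1\le U.$$
Thus $|S|=2$, and $K'$ is a minimizer of $f$ that guards $E_1$. Hence $-\infty<a_K\le a_{K'}\le c_1$.

A window of any evader $E_j$ that contains $a_K$ also contains $c_j\ge c_1$, and therefore contains $a_{K'}$. Adding the left member of $S$ to $K'$ thus leaves $g$ unchanged and lowers $f$. This is a contradiction, so
$$U\le U'+2\le2q'+2\le2q.$$
Sharpness is shown in Example 1. ∎

The hardness result in [4] concerns the abstract matching problem. The next theorem gives hardness for actual positions in the game of [1]. It shows that the polynomial solvability asserted in the remark following [1, Theorem 5] fails unless $\mathrm P=\mathrm{NP}$.

**Theorem 4 (Hardness of Fixed Matching).** Fix a rational $\alpha\in(0,1)$. Under Assumptions 3 and 4, deciding whether $q=N_e$ is strongly NP-hard, even in a square and with distinct initial positions.

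*Proof:* Numerical Matching with Target Sums is strongly NP-complete [12, problem SP17]. Given positive integers $a_i,b_i,s_i$ for $1\le i\le m$, it asks for permutations $\sigma,\tau$ with $a_{\sigma(j)}+b_{\tau(j)}=s_j$ for all $j$. We may assume that $\sum a_i+\sum b_i=\sum s_i$.

Let $C$ be the largest input number plus $2$, and let $M=\lceil C^2/\alpha^2\rceil$. Take $\Omega=[-2M,2M]^2$ and $\mathcal T=[-2M,2M]$. Place left pursuers at $-M-a_i$ and right pursuers at $M+b_k$. Place $E_j$ at $(0,-\alpha H_j)$, where $H_j=M+s_j/2+1/4$. Then
$$H_j\le\rho_j(x)=\sqrt{H_j^2+x^2/\alpha^2}\le H_j+\frac{x^2}{2C^2}.$$
Three facts follow.

1. Every left pursuer is farther than $\rho_j(C)+1$ from $x=C$. The symmetric statement holds on the right. So a guarding coalition needs members on both sides.
2. If $a_i+b_k\le s_j$, the two corresponding pursuers are at most $2H_j-1/2$ apart. Every window of $E_j$ contains its abscissa, which lies between them, and has length at least $2H_j$. So the pair guards $E_j$.
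3. If $a_i+b_k\ge s_j+1$, their midpoint $x$ satisfies $|x|\le C/2$, so $\rho_j(x)\le H_j+1/8$. Both pursuers are at least $H_j+1/4$ from $x$. So the pair does not guard $E_j$.

Hence $q=m$ exactly when there are permutations with $a_{\sigma(j)}+b_{\tau(j)}\le s_j$ for all $j$. Since the totals agree, all these inequalities are then equalities.

The three conclusions survive horizontal shifts of at most $\alpha/20$ per player. Shifting the $l$-th of the $3m$ players by $l\alpha/(60m)$ makes the positions distinct. All numerators and denominators are polynomially bounded in $m$ and $C$. ∎

In these instances, all $m$ evaders beat each of the two innermost pursuers separately. A solvable instance with $m\ge2$, where no evader is discarded, therefore violates the line analogue of the sparsity condition in [9]. Theorem 1 still applies.

## VI. Examples

Both examples use a large square centered at the origin, with $\mathcal T$ its chord on the $x$-axis. Their pattern of three pursuers against two evaders is related to the sequential paired defense of [9].

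**Example 1 (Sharpness).** Let $\alpha\in(0,1)$ and $b\ge0$. Place $P_1,P_2,P_3$ at $(-1,b),(0,b),(1,b)$. Put
$$x_1=-\tfrac12,\quad x_2=0,\quad t_1=\sqrt{\tfrac14+b^2},\quad t_2=\sqrt{1+b^2},$$
and place $E_j$ at $(x_j,-\alpha t_j)$. Then $\rho_j(x)^2=t_j^2+(x-x_j)^2/\alpha^2$.

Comparing squared distances shows that $\{P_1,P_2\}$ guards $E_1$, and that each of $\{P_2\}$ and $\{P_1,P_3\}$ guards $E_2$. Every pair guards at least one evader, so $U=2$.

The function $\rho_j$ is stationary at $x_j$. Against $E_1$, the points just left of $x_1$ are therefore covered only by $P_1$, and those just right of $x_1$ only by $P_2$. Against $E_2$, pursuer $P_3$ does not cover the points just left of $x_2$. Hence $q=1$.

For $b=0$, Theorem 1 gives $V=2$. Taking $k$ widely separated copies gives $q=k$ and $V=2k$, which completes the proof of Theorem 3.

For $b>0$, we have $V=1$, so Assumption 3 cannot simply be dropped from Theorem 1. To see this, let each $E_j$ run at full speed toward $x_j$ for a time $h$ too short for any capture or arrival. Pursuer $P_1$ cannot run straight toward both points. At time $h$ it is therefore *late* for some $x_j$, meaning that its distance from $x_j$ exceeds $t_j-h$.

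Consider the game restarted at time $h$. A pursuer late for $x_j$ covers no nearby point against $E_j$. A pursuer that started at distance $t_j$ from $x_j$ and is not late has run straight toward $x_j$. It covers no nearby point on the far side of $x_j$. Also, $P_3$ is always late for $x_1$.

- If $P_1$ is late for $x_1$, nobody covers the points just left of $x_1$ against $E_1$. Then $f(\{P_1,P_2,P_3\})\le1$.
- If $P_1$ is late for $x_2$, then $\{P_1,P_3\}$ fails against $E_2$ just left of $x_2$, and against $E_1$ just right of $x_1$. Then $f(\{P_1,P_3\})=1$.

In either case, Lemma 1 lets an evader score.

**Example 2 (Gain Far from the Line).** Take $\alpha=0.7$, the ratio used in the simulations of [1]. Place the pursuers at $(-1,\frac12),(0,\frac12),(1,\frac12)$ and the evaders at $(-\frac12,-\frac12),(0,-1)$. The pursuers are as far from $\mathcal T$ as $E_1$ is.

Since $\rho_1(-1)^2=\rho_1(0)^2=50/49<5/4$, guarding $E_1$ requires both $P_1$ and $P_2$. Since $\rho_2(-1)^2=200/49<17/4$, pursuer $P_3$ alone does not guard $E_2$. Pursuer $P_2$ does guard $E_2$, so $q=1$.

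Put all pursuers in $R$ and take $\beta=0.71$. This plan is admissible because $\rho_j\ge\frac57$ and $\frac57\sqrt{1-\beta^2}>\frac12$. Each window of $E_1$ contains $-\frac12$ and has length greater than $1$, so it contains $-1$ or $0$. Each window of $E_2$ contains $0$ in its interior and has length greater than $2$, so it also contains $-1$ or $1$. Thus $w=2$, and $W=V=2$.

All these conditions hold strictly, so they persist under small perturbations. With $k$ widely separated copies, we obtain an open set of configurations on which the optimal fixed matching guarantees $k$ evaders, while Theorem 2 stops all $2k$.

## VII. Conclusions and Future Work

### A. Conclusions

For pursuers that start on the target line and capture at most once, the value of the multiplayer RA game is the cover number $U$. The pursuers attain it by maintaining a Hall condition and assigning each capture only when an evader arrives. In convex domains, this value can be twice the optimum of the fixed matching program and is computable in polynomial time, while that program is strongly NP-hard. For arbitrary deployments, the method gives a guarantee that is never below the matching guarantee and can double it.

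### B. Future Work

The exact value for general deployments is not determined here, and Example 1 shows that it can be smaller than $U$. We also give no polynomial-time algorithm for $W$ off the line, and we do not know whether the constant $3$ in Theorem 2 can be reduced to $2$. Closed perimeters, unequal pursuer speeds and the exact value with repeated captures require further ideas.
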